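# ℓ₁ solution of random linear inequalities: polylogarithmic continuation above $m=n^{3/2}$ and a worst-case reduction below it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ℓ₁ solution of $m$ linear inequalities in $n$ unknowns, with a Gaussian linear term added to the objective. The matrix is deterministic. It is only required to have the constant vector in its range and leverage scores of order $n/m$. The right-hand side is a vector in the range plus independent noise with a fixed smooth log-concave density, which need not be symmetric or known. When $m$ exceeds $n^{3/2}$ by a polylogarithmic factor, a continuation method finds the exact solution with high probability from polylogarithmically many linear systems. The exponent $3/2$ is critical in the following sense. If an explicit asymmetry constant is nonzero, then for every $1<\alpha<3/2$ the same random problem with $m\asymp n^\alpha$ encodes arbitrary ℓ₁ regression problems to inverse polynomial accuracy.

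## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the system

$$Ax\le b \tag{1}$$

may have no solution. Write $r(x)=Ax-b$, let $r_+$ be its positive part, and let $e$ be the vector of ones. We consider

$$[\mathbf P]\qquad \min_x\; G(x)=e^Tr_+(x)-u^Tr(x).$$

The linear term can be regarded as one more inequality. Indeed, a unique minimizer of $G$ is the unique ℓ₁ solution of (1) together with $u^TAx\ge\eta$, for all large $\eta$. For $u=\theta e$, problem **P** is quantile regression.

Pınar & Chen (1999), building on Madsen & Nielsen (1993), computed ℓ₁ solutions by Newton's method on a sequence of Huber approximations. They proved finite termination. On well-conditioned random inconsistent systems they needed only a few dozen values of the smoothing parameter. Finite termination does not explain such counts. We ask when a continuation method can be this fast for a prescribed matrix whose rank grows.

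Our model is the following. The density $f$ and the numbers $\theta\in(0,1)$ and $s>0$ are fixed, while $m$ and $n$ vary.

**Assumption A.**

- $A$ is deterministic of rank $n$, its range contains $e$, and its rows satisfy $a_i^T(A^TA)^{-1}a_i\le\tau$.
- $b=A\bar x+\beta$, where $\bar x$ is arbitrary and the $\beta_i$ are independent with density $f=e^{-U}$. Here $U:\mathbb R\to\mathbb R$ is convex and $C^2$, with $U''$ bounded.
- $u\sim N(\theta e,s^2I)$, independently of $\beta$.

The first condition places no restriction on the sparsity or the condition number of $A$. Put $L=\log m$. Let $F$ be the distribution function of $f$, and let $z_\theta=F^{-1}(\theta)$. We prove two results under Assumption A.

1. If $\tau^3m\le L^{-c}$, for a suitable absolute constant $c$, then a continuation method solves **P** exactly with $L^{O(1)}$ linear systems, with probability at least $1-1/m$ for large $m$ (Theorem 2). For $\tau=O(n/m)$ the hypothesis reads $m\ge n^{3/2}L^{O(1)}$. The method does not use $f$, $\theta$, $s$ or $\bar x$.

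2. Suppose that
$$\kappa=\frac{\frac12-\theta}{f(z_\theta)}+\frac{\big(\theta(1-\theta)+s^2\big)\,U'(z_\theta)}{2f(z_\theta)^2}\ne0. \tag{2}$$
Then, for every $1<\alpha<3/2$, worst-case ℓ₁ regression to inverse polynomial accuracy reduces to the random problem with $m\asymp n^\alpha$ and $\tau=4n/m$ (Theorem 3).

Condition (2) holds for standard Gaussian noise if $\theta\ne\frac12$ and $s\ge1$. It also holds for $\theta=\frac12$ whenever the median of $f$ is not a mode. The second result is a reduction, not an unconditional lower bound.

The published iteration bounds that we know of for problems of growing rank are polynomial in the dimension. In the worst case $\tilde O(\sqrt n)$ linear systems suffice (Lee & Sidford (2014)), and ℓ₁ regression takes time $\tilde O(mn+n^{2.5})$ (van den Brand *et al* (2021)). Probabilistic and smoothed analyses of interior point methods retain a square-root factor (Anstreicher *et al* (1999), Dunagan *et al* (2011)). Dedieu *et al* (2005) bound the average curvature of the central path. Portnoy & Koenker (1997) exploit noise to discard rows, but they still solve a linear program in $n$ unknowns.

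Mizuno *et al* (1993) argued heuristically that cancellation in the Newton direction should permit long steps. We prove such a cancellation along our path. The main difficulty is that asymmetric noise produces systematic drifts, which do not cancel. We show that their leading terms are either absorbed by the range of $A$ or removed by an integration by parts. The remainder has size $(\tau^3m)^{1/2}$.

The exponent $3/2$ is familiar from the bias of M-estimators with many parameters (Huber (1973), Portnoy (1985), Mammen (1989)). Our reduction turns that bias into a computational obstruction.

Section 2 defines the smoothing and gives the exact law of its minimizer. Section 3 bounds the speed of the minimizer along the path. Section 4 presents the method, and Section 5 contains the reduction.

## 2. The smoothed problem and duality

The dual of **P** is

$$[\mathbf D]\qquad \min\ b^Ty\quad\text{s.t.}\quad A^Ty=A^Tu,\quad 0\le y\le e.$$

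For $\gamma>0$ and $0<t\le1$ define

$$\ell(\rho)=t\gamma+(1-t)\min\{|\rho|,\gamma\},\qquad
\psi(\rho)=\begin{cases}0&\rho\le-\gamma\\[2pt] \dfrac12+\dfrac{\rho}{2\ell(\rho)}&|\rho|<\gamma\\[2pt] 1&\rho\ge\gamma.\end{cases}$$

We call $(-\gamma,\gamma)$ the *window*. In the window, $|\rho|\le\ell\le\gamma$ and $\psi'=t\gamma/(2\ell^2)$. Moreover, $\psi(-\rho)=1-\psi(\rho)$.

The smoothed problem replaces the plus function by a primitive of $\psi$. For $t=1$ this is the shifted Huber function of Pınar & Chen (1999, §2.2). The minimizers are the solutions of

$$A^T\big(\psi(r(x))-u\big)=0. \tag{3}$$

**LEMMA 1** Let $x$ solve (3) and put $y=\psi(r(x))$. Then **P** has a minimizer $x^*$. With $r^*=r(x^*)$,

$$G(x)-G(x^*)+\sum_i\big[(r_i^*)_+-y_ir_i^*\big]\le \tfrac12 mt\gamma .$$

*Proof.* The vector $y$ is feasible for **D**, so $x^*$ exists. Since $(y-u)^Tr(\cdot)$ is constant, the left side equals $\sum_i[(r_i)_+-y_ir_i]$, where $r=r(x)$. Terms outside the window vanish. The others equal $|r_i|\,t(\gamma-|r_i|)/(2\ell(r_i))\le t\gamma/2$. □

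### 2.1 The path

Put $\gamma_0=L^2$ and $\gamma_1=\tau L^4$. The path has two phases.

- In the *first phase*, $t=1$ and $\gamma$ decreases from $\gamma_0$ to $\gamma_1$.
- In the *second phase*, $\gamma=\gamma_1$ and $t$ decreases from $1$ to $m^{-10}$.

We use the parameter $\lambda=\log(\gamma_0/(\gamma t))$. It ranges over an interval of length $O(L)$, because $\tau\ge n/m$. A dot denotes $-d/d\lambda$, and $\hat\gamma=\min\{\gamma,1\}$.

Our constructions are invariant under affine changes of $x$. In the analysis we therefore take $\bar x=0$ and $A=Q$, where $Q^TQ=I$. The rows of $Q$ satisfy $\|q_i\|^2\le\tau$. Write

$$\Pi=QQ^T,\qquad z=Qx,\qquad \ell_i=\ell(r_i),\qquad J=\{i:|r_i|<\gamma\}.$$

A solution of (3) is *regular* if $Q_J$ has rank $n$ and no $|r_i|$ equals $\gamma$. It is then the only solution. Differentiating (3) at a regular solution gives, in the first phase,

$$\dot z=Tr_J,\qquad T=Q(Q_J^TQ_J)^{-1}Q_J^T. \tag{4}$$

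In the second phase it gives

$$\dot z=QH^{-1}\sum_{i\in J}\frac{q_i\varphi_i}{\ell_i},\qquad H=\sum_{i\in J}\frac{q_iq_i^T}{\ell_i^2},\qquad \varphi_i=\frac{r_i}{\ell_i}\Big(1-\frac{|r_i|}{\gamma}\Big). \tag{5}$$

Here $|\varphi_i|\le1$, and $\varphi_i$ is an odd function of $r_i$.

### 2.2 The law of the minimizer

Let $g$ be the density of $N(\theta,s^2)$, and put

$$\zeta=\psi(r)-u,\qquad \xi=Q^T(\psi(r)-\theta e),\qquad h=Q\xi/s^2,\qquad D=\operatorname{diag}(\psi'(r_i)).$$

At a solution of (3) we have $\zeta\in\mathcal N(Q^T)$ and $\xi=Q^T(u-\theta e)$. So there $h_i$ is a centred Gaussian variable with variance at most $\tau/s^2$.

The next formula is of Kac–Rice type.

**LEMMA 2** Fix $\lambda$. Almost surely no solution of (3) has a residual equal to $\pm\gamma$. On the event that a regular solution exists, $(x,r,\zeta)$ has the density

$$\det(Q^TDQ)\prod_i f(z_i-r_i)\,g(\psi(r_i)-\zeta_i) \tag{6}$$

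on $\mathbb R^n\times\mathbb R^m\times\mathcal N(Q^T)$. The density of $(x,r)$ is a constant multiple of

$$\det(Q^TDQ)\,\exp\Big(-\frac{\|\xi\|^2}{2s^2}\Big)\prod_if(z_i-r_i). \tag{7}$$

*Proof.* The map $(x,r,\zeta)\mapsto(\beta,u)=(Qx-r,\psi(r)-\zeta)$ is Lipschitz between spaces of dimension $2m$. It therefore maps the null set $\{|r_i|=\gamma\}$ to a null set. It is injective on regular points, by uniqueness.

To find its Jacobian, replace $r$ by $\beta$ and split $u$ into $Q^Tu=Q^T\psi(Qx-\beta)$ and its component in $\mathcal N(Q^T)$. The Jacobian matrix is then block triangular, and its determinant has absolute value $\det(Q^TDQ)$. This proves (6). Integrating out $\zeta$ gives (7). □

## 3. Behaviour of the minimizers along the path

Constants $c,C>0$ may depend on $f,\theta,s$, and $m$ is large. We write $a\lesssim a'$ for $a\le CL^ka'$ with an absolute exponent $k$. A probability is *negligible* if it is $O(m^{-k})$ for every $k$, uniformly in $A$ and $\lambda$.

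Put $\varepsilon=(\tau^3m)^{1/4}$. We use a number $K$, an absolute power of $L$ that is fixed in Lemma 5. The symbol $\lesssim$ never hides $K$. Throughout Sections 3 and 4 we assume

$$\tau^3m\le L^{-c_1}, \tag{8}$$

where the absolute constant $c_1$ is so large that each of the finitely many quantities below that are $\lesssim K^2\varepsilon$ tends to zero. In particular $\tau\le m^{-1/3}$. Outside a negligible event,

$$\|h\|_\infty\le\sqrt\tau L. \tag{9}$$

Define $\bar z=\bar z(\gamma)$ by $\mathbb E\,\psi(\bar z-\beta_1)=\theta$, with $t=1$, and put $v=z-\bar ze$. Then $v$ lies in the range of $Q$.

Comparing $\psi$ with step functions gives $|\bar z-z_\theta|\le\gamma$. Also $|\psi(\bar z)-\theta|\le\mathbb E|\beta_1|/(2\gamma)$. Hence $\bar z=(2\theta-1)\gamma+O(1)$. Let $c_0=\min\{\theta,1-\theta\}$. Since $f$ is positive and continuous,

$$\mathbb P\big(|\rho-\beta_1|\le(1-c_0)\gamma\big)\ge c\hat\gamma\qquad\text{whenever }|\rho-\bar z|\le1. \tag{10}$$

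We measure $v$ in the norm

$$\|a\|_*=\max\big\{\|a\|_\infty/\varepsilon,\ \|a\|_4/(\tau^2m)^{1/4}\big\}.$$

For every vector $a$,

$$\|a\|_*\le\|a\|_\infty/\sqrt\tau,\qquad \|a\|_2\le\sqrt{\tau m}\,\|a\|_*. \tag{11}$$

If $a$ is in the range of $Q$, then $\|a\|_\infty\le\sqrt\tau\|a\|_2$, and so

$$\|a\|_*\le\frac{\varepsilon\|a\|_2}{\tau\sqrt m}\le\|a\|_2. \tag{12}$$

### 3.1 The rows in the window

Let $J^-=\{i:|r_i|\le(1-c_0)\gamma\}$ and $J^+=\{i:|r_i|\le2\gamma\}$.

We use the matrix Chernoff inequality (Tropp (2012)) and the following result of Kyng & Song (2018). Let $B$ be a random $n$-element set with a strongly Rayleigh law. Determinantal laws are of this kind (Borcea *et al* (2009)). Let $X_i\succeq0$ be $d\times d$ matrices with $\|X_i\|\le R$, and suppose that $X=\sum_{i\in B}X_i$ has $\|\mathbb EX\|\le\mu$. Then

$$\mathbb P(\|X-\mathbb EX\|\ge\eta\mu)\le d\exp\Big(-\frac{c\,\eta^2\mu}{R(\log n+\eta)}\Big). \tag{13}$$

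**LEMMA 3** Fix $\lambda$. Outside a negligible event, a regular solution with $\|v\|_*\le2K$ satisfies

$$Q_{J^-}^TQ_{J^-}\succeq c\hat\gamma I,\qquad Q_{J^+}^TQ_{J^+}\preceq C\hat\gamma I,\qquad |J|\le C\hat\gamma m,\qquad \sum_{i\in J}v_i^4\le CK^4\hat\gamma\tau^2m .$$

*Proof.* We have $|\zeta_i|\le1+|u_i|$. By the matrix Chernoff inequality there is a constant $C'$ such that, outside a negligible event, the set $\mathcal A=\{i:|\zeta_i|\le C'\}$ satisfies $Q_{\mathcal A}^TQ_{\mathcal A}\succeq\frac12I$. Condition on $(x,\zeta)$ with this property and with $\|v\|_*\le2K$. Then $\|v\|_\infty\le1$.

Let $\pi_i$ be the probability density proportional to $f(z_i-\rho)g(\psi(\rho)-\zeta_i)$, and let $\alpha_i=\int\psi'\,d\pi_i$. Expand the determinant in (6) by the Cauchy–Binet formula. This shows that $r$ can be generated in two steps.

1. Choose an $n$-element set $B$ with probability proportional to $\det(Q_B)^2\prod_{i\in B}\alpha_i$.
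2. Choose the $r_i$ independently, with law $\pi_i$ for $i\notin B$ and law proportional to $\psi'\pi_i$ for $i\in B$.

For $0\le y\le1$ we have $g(y-\zeta_i)\le C\max\{g(-\zeta_i),g(1-\zeta_i)\}$. If $\gamma\le1$, then $z_i-\beta_1$ falls on each side of the window with probability at least $c$. Therefore $\pi_i([-2\gamma,2\gamma])\le C\hat\gamma$ for all $i$ and all $\gamma$.

For $i\in\mathcal A$ the factor $g$ lies between positive constants. So (10) gives $\pi_i(|\rho|\le(1-c_0)\gamma)\ge c\hat\gamma$ for these $i$.

The same comparisons bound $\alpha_i$. We use $\int\psi'\,d\rho=1$ when $\gamma\le1$, and $\psi'=1/(2\gamma)$ in the window when $\gamma>1$. This gives $\alpha_i\le C\hat\gamma/\gamma$ for all $i$, and $\alpha_i\ge c\hat\gamma/\gamma$ for $i\in\mathcal A$. Consequently

$$\mathbb P(i\in B)=\alpha_i\,q_i^T\Big(\sum_l\alpha_lq_lq_l^T\Big)^{-1}q_i\le C\tau .$$

Apply (13) with $\eta=\frac18$ to $X_i=q_iq_i^T$, taking $R=\tau$ and $\mu=\hat\gamma$. Apply it also to $X_i=v_i^4$, taking $R=(2K)^4\tau^3m$ and $\mu=(2K)^4\hat\gamma\tau^2m$. In both cases $\mu/R=\hat\gamma/\tau\ge L^4$.

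Thus, outside a negligible event, $Q_B^TQ_B\preceq\frac14\hat\gamma I$ and $\sum_Bv_i^4\le CK^4\hat\gamma\tau^2m$. Also $|B|=n\le\tau m$. The rows in $\mathcal A\setminus B$ then have Gram matrix at least $\frac14I$. Scalar and matrix Chernoff bounds for the independent rows outside $B$ complete the proof. □

### 3.2 The first phase

We need a theorem of Chatterjee (2007). Let $(X,X')$ be exchangeable, let $\Phi$ be bounded and antisymmetric, and put $S(X)=\mathbb E[\Phi(X,X')\mid X]$. If

$$\tfrac12\,\mathbb E\big[\,|(S(X)-S(X'))\Phi(X,X')|\;\big|\,X\big]\le\sigma^2,$$

then $\mathbb P(|S|\ge a)\le2e^{-a^2/(2\sigma^2)}$.

**LEMMA 4** Fix $\lambda$ in the first phase. Outside a negligible event, a regular solution with $\|v\|_*\le2K$ satisfies $\|\dot z\|_\infty\lesssim\gamma$ and

$$\dot v=a\,v+w,\qquad\text{where } a\ge0\text{ is a scalar and }\|w\|_*\lesssim1+K^2\varepsilon .$$

*Proof.* Condition on $x$, on $J$, and on the residuals outside $J$. Since $t=1$, the determinant in (7) is now constant.

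Let $M(z,h,k)$ be the mean of the density on $(-\gamma,\gamma)$ proportional to

$$f(z-\rho)\exp\big(-h\rho/(2\gamma)-k\rho^2/\gamma^2\big).$$

The mean of $r_i$ given all the other residuals is

$$\mu_i=M\big(z_i,h^{(i)},\|q_i\|^2/(8s^2)\big),$$

where $h^{(i)}=h_i+O(\tau)$ is the value of $h_i$ when $r_i$ is set to zero.

The derivatives of $M$ are joint cumulants of $\rho$ with the variables $\rho/\gamma$, $\rho^2/\gamma^2$, $U'(z-\rho)$ and $U''(z-\rho)$. Hence $M_h$ and $M_{hh}$ are $O(\gamma)$ everywhere. All first and second derivatives are $\lesssim\gamma$ when $|z-\bar z|\le1$. Convexity of $U$ gives $M_z=-\operatorname{Cov}(\rho,U'(z-\rho))\ge0$.

*Fluctuations.* Fix $p\in\mathbb R^J$ and let $S=\sum_Jp_i(r_i-\mu_i)$. Resample a uniformly chosen coordinate $i$ from its conditional law, and put $\Phi=|J|\,p_i(r_i-r_i')$. The conditional mean of $\Phi$ is $S$.

The resampling changes each $h^{(l)}$, $l\ne i$, by $\Pi_{il}$ times a common factor of modulus at most $1/s^2$. So it changes $S$ by at most

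$$2\gamma|p_i|+C\Big|\sum_{l\ne i}\Pi_{il}\,p_lM_{h,l}\Big|+C\gamma\sum_l\Pi_{il}^2|p_l|,$$

where $M_{h,l}$ is $M_h$ at the current arguments of $\mu_l$. As a vector indexed by $i$, this bound has norm $O(\gamma\|p\|)$. Indeed, $\|\Pi\|=1$, and the symmetric matrix $(\Pi_{il}^2)$ has row sums at most $\tau$.

Chatterjee's theorem now gives $|S|\le\gamma\|p\|L$ outside a negligible event. Take for $p$ the rows of $T$. By Lemma 3 they have squared norm $O(\tau/\hat\gamma)$. Thus

$$\|T(r_J-\mu)\|_\infty\lesssim\gamma\sqrt{\tau/\hat\gamma}. \tag{14}$$

*Drift.* Expand $M$ at $(\bar z,0,0)$ and use (9). With $M$ and its derivatives evaluated at that point,

$$\mu_i=M+M_zv_i+M_hh_i+R_i,\qquad |R_i|\lesssim\gamma(v_i^2+\tau).$$

The vectors $e$, $v$ and $h$ lie in the range of $Q$, so $T$ recovers each of them from its restriction to $J$. Differentiating the definition of $\bar z$ gives $\dot{\bar z}=M$. Therefore (4) becomes

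$$\dot v=M_zv+M_hh+T(r_J-\mu)+TR .$$

By Lemma 3, $\|R\|_2\lesssim\gamma K^2\tau\sqrt{\hat\gamma m}$ and $\|T\|=O(\hat\gamma^{-1/2})$. Hence (12) gives $\|TR\|_*\lesssim\gamma K^2\varepsilon$. Both assertions now follow from (9), (11) and (14), since $|M|\le\gamma\le L^2$. □

**LEMMA 5** For a suitable $K$ the following holds outside a negligible event. Along both phases, (3) has a unique solution $x(\lambda)$. This solution is Lipschitz in $\lambda$, and

$$Q_J^TQ_J\succeq\tau I,\qquad \|v\|_*\le K,\qquad \|\dot z\|_2\le m^2\ \text{ a.e.}$$

*Proof.* At $\lambda=0$ consider the point

$$z=\Pi\beta+\gamma_0\Pi(2u-e). \tag{15}$$

The noise has exponential tails, and $\Pi e=e$. By Bernstein's inequality, outside a negligible event,

$$\|\beta\|_\infty\le L^{3/2},\qquad \big\|z-(\mathbb E\beta_1+(2\theta-1)\gamma_0)e\big\|_\infty\lesssim\sqrt\tau .$$

All rows then belong to $J^-$, so (15) solves (3). Also $\bar z(\gamma_0)=\mathbb E\beta_1+(2\theta-1)\gamma_0+O(e^{-cL^2})$. Thus $\|v\|_*\lesssim1$ initially.

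Call $\lambda$ *exceptional* if it has a regular solution with $\|v\|_*\le2K$ that violates a conclusion of Lemma 3 or 4. By Fubini's theorem and Markov's inequality, outside a negligible event the exceptional set has measure at most $m^{-20}$. By Lemma 2, almost surely the parameters with a residual at $\pm\gamma$ have measure zero.

Follow the solution as long as $Q_J^TQ_J\succeq\tau I$ and $\|v\|_*\le2K$. Let $\lambda^*$ be the supremum of the parameters reached. On this stretch the objective is strongly convex near the solution, which is therefore unique and locally Lipschitz in $\lambda$. By (4) and (5), $\|\dot z\|_2\le\gamma\sqrt{m/\tau}\le m^2$. So the solution extends to $\lambda^*$.

At a nonexceptional parameter in the first phase, Lemma 4 applies. The term $av$ cannot increase $\|v\|_*$, since a dot means $-d/d\lambda$.

At a nonexceptional parameter in the second phase, $H\succeq(c/\gamma)I$ and $|J|\le C\gamma m$. Then (5) gives $\|\dot z\|_2\le C\gamma\sqrt m$, and (12) gives $\|\dot v\|_*\lesssim\varepsilon$.

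Exceptional parameters contribute $o(1)$ in total. Integration yields $\|v\|_*\lesssim1+K^2\varepsilon$ up to $\lambda^*$. We now fix $K$ as a larger power of $L$ than the one hidden in this bound. Then $\|v\|_*\le K$.

Within $m^{-19}$ before $\lambda^*$ there is either $\lambda=0$ or a regular nonexceptional parameter. The rows of its set $J^-$ are still strictly inside the window at $\lambda^*$. Their Gram matrix is at least $c\hat\gamma I\succ\tau I$. So the solution can be continued, unless $\lambda^*$ is the end of the path. □

### 3.3 The second phase

In the second phase the weights in (5) depend on the positions inside the window, but not on their signs. We show that the signs are nearly unbiased. To see this we must integrate out $x$ and all rows outside the window.

**LEMMA 6** Fix $\lambda$ in the second phase. Outside a negligible event, $|\dot z_j|\le L^2\ell_j$ for all $j$.

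*Proof.* Let $\omega=(J,r_J)$. The determinant in (7) depends only on $\omega$. For $i\notin J$ retain only $y_i=\psi(r_i)\in\{0,1\}$. Given $\omega$, the variables $x$ and $(y_i)_{i\notin J}$ have weight

$$e^{-\|\xi\|^2/(2s^2)}\prod_{i\in J}f(z_i-r_i)\prod_{i\notin J}F_{y_i}(z_i), \tag{16}$$

where $F_1(z)=F(z-\gamma)$ and $F_0(z)=1-F(z+\gamma)$. In these variables $\xi$ does not depend on $x$.

Let $\chi(x)=\min\{1,(2-\|v\|_*/K)_+\}$. It has compact support and is 1-Lipschitz by (12). Let $\nu$ be the measure (7) multiplied by $\chi$. Write $\langle\cdot\rangle$ for conditional expectation given $\omega$ under $\nu$.

The events that $\chi<1$ and that (9) fails are negligible, by Lemma 5 and the Gaussian law of $h$. Also $\mathbb Ee^{C\|h\|_\infty}=O(m)$. By the Cauchy–Schwarz and Markov inequalities, all $\omega$ outside a negligible set have the following properties:

- the bounds of Lemma 3 on $Q_J$ and $|J|$ hold;
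- the conditional mean of $\chi$ is at least $\frac12$;
- the two negligible events contribute at most $m^{-2}$ to each conditional expectation in Steps 1 and 2.

Call such an $\omega$ *good*.

*Step 1: for good $\omega$, $\|\langle\xi\rangle\|_2\lesssim K\tau\sqrt m$.*

Let $s_i$ be the logarithmic derivative, with respect to $z_i$, of the $i$th factor in (16). Integration by parts in $x$ gives $\|Q^T\langle (s_i)\rangle\|_2=O(m^{-1})$. The only remaining term involves $\nabla\chi$, which vanishes a.e. where $\chi=1$.

For $i\in J$ we have $s_i=O(1)$. For $i\notin J$ we average over $y_i$, holding everything else fixed. Its odds are $e^{-\eta_i}F_1/F_0$, where $\eta_i=h_i+O(\tau)$. So the conditional mean of $s_i$ is

$$\frac{e^{-\eta_i}f(z_i-\gamma)-f(z_i+\gamma)}{e^{-\eta_i}F_1(z_i)+F_0(z_i)}=-f(\bar z)h_i+O\big(\gamma+h_i^2+|v_ih_i|\big).$$

Thus $\langle s_i\rangle=-f(\bar z)\langle h_i\rangle+w_i$. By (9) and (11), the part of $w$ outside $J$ has norm $\lesssim K\tau\sqrt m$. On $J$ its entries are bounded, so

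$$\|Q_J^Tw_J\|_2\le C\|Q_J\|\sqrt{|J|}\le C\gamma\sqrt m .$$

Since $Q^Th=\xi/s^2$ and $f(\bar z)\ge c$, the claim follows.

*Step 2: reflecting one residual.*

For $i\in J$, let $\omega^i$ be $\omega$ with $r_i$ replaced by $-r_i$. Let $R_i$ be the ratio of the $\nu$-densities of $\omega^i$ and $\omega$. The reflection preserves the determinant and changes $\psi(r_i)$ by $\Delta_i=1-2\psi(r_i)$. Therefore

$$R_i=\Big\langle\frac{f(z_i+r_i)}{f(z_i-r_i)}\exp\Big(-\Delta_ih_i-\frac{\|q_i\|^2\Delta_i^2}{2s^2}\Big)\Big\rangle .$$

For good $\omega$ this equals $1-\Delta_i\langle h_i\rangle+O(\gamma)$. By Step 1,

$$\sum_{i\in J}(R_i-1)^2\le C\gamma\|\langle\xi\rangle\|_2^2+C\gamma^3m\lesssim K^2\tau^3m. \tag{17}$$

By (8), this sum is at most $1$.

Jensen's inequality also gives $\int R_i^2\,d\nu=O(1)$. So the integral of $\|R-e\|_2$ over the $\omega$ that are not good is negligible.

*Step 3: a tail bound.*

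Put $\sigma_i=\operatorname{sign}r_i$. By (5),

$$S:=\frac{\dot z_j}{(q_j^TH^{-1}q_j)^{1/2}}=\sum_{i\in J}p_i\sigma_i,$$

where $\|p\|_2\le1$ and $p$ is unchanged by reflections.

Let $Y=\exp(\min\{S-L^2,0\})$ and $Y^i=Y(\omega^i)$. The substitution $\omega\mapsto\omega^i$ gives

$$2\int SY\,d\nu=\int\sum_{i\in J}p_i\sigma_i\big[(Y-Y^i)+(1-R_i)Y^i\big]\,d\nu .$$

A reflection changes $S$ by $2|p_i|\le2$. Hence $|Y-Y^i|\le16|p_i|Y$ and $Y^i\le8Y$. Step 2 shows that $\int(S-12)Y\,d\nu$ is at most a negligible quantity.

The negative part of $(S-12)Y$ is $O(e^{-L^2})$. So $\nu(S\ge L^2)$ is negligible. The same argument applies to $-S$.

Finally, for $j\in J$ the definition of $H$ gives $q_j^TH^{-1}q_j\le\ell_j^2$. For $j\notin J$, Lemma 3 gives $q_j^TH^{-1}q_j\le C\tau\gamma\le\gamma^2=\ell_j^2$. □

We combine Lemmas 4–6 with Fubini's theorem and Markov's inequality, and note that $\ell_i\ge t\gamma\ge m^{-11}$. This proves the following.

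**THEOREM 1** Suppose that Assumption A and (8) hold, and put $V(\lambda)=\max_i|\dot r_i|/\ell_i$. Outside a negligible event, $V\le m^{13}$ almost everywhere, and $V\lesssim1$ outside a set of parameters of measure $m^{-20}$.

## 4. A continuation method

Divide the range of $\lambda$ into equal steps $0=\lambda_0<\dots<\lambda_N$ of length about $L^{-c_2}$, where $c_2$ is a sufficiently large absolute constant. The method is:

```
solve AᵀA x = Aᵀ(b + γ₀(2u − e))
for k = 1, ..., N
    set (γ, t) to their values at λ_k
    update x as in Section 4.1
end for
round x and test it as in Section 4.2.
```

It reports failure if a matrix to be inverted is singular or if the final test fails.

### 4.1 Computing a minimizer of the smoothed problem

Let $\hat r$ be the residual at the start of a stage. Put $\hat\ell_i=\ell(\hat r_i)$, using the new $\gamma$ and $t$, and define

$$d_i=\begin{cases}t\gamma/\hat\ell_i^2&|\hat r_i|\le\frac32\gamma\\0&\text{otherwise,}\end{cases}\qquad \hat H=A^T\operatorname{diag}(d)A .$$

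Let $[\rho]_i$ be the point nearest to $\rho$ in the interval $\mathcal I_i=[\hat r_i-\hat\ell_i/L,\ \hat r_i+\hat\ell_i/L]$. Set

$$\tilde\psi_i(\rho)=\psi([\rho]_i)+d_i(\rho-[\rho]_i).$$

Extending each term quadratically outside a trusted interval is a device used by Bubeck *et al* (2018). The stage consists of $\lceil L^2\rceil$ iterations

$$x\leftarrow x-\hat H^{-1}A^T\big(\tilde\psi(r(x))-u\big), \tag{18}$$

all with the same matrix.

**LEMMA 7** Outside a negligible event, every stage $k$ ends with $\|A(x-x(\lambda_k))\|_2\le m^{-20}$.

*Proof.* We may assume the conclusion of Theorem 1, and those of Lemma 3 at every $\lambda_k$. The starting point is $x(0)$, by (15). Suppose that the claim holds for $k-1$.

Along the path, $|d\log\ell_i/d\lambda|\le1+V$. For large $c_2$, the integral of $1+V$ over one step is at most $L^{-2}$. Each residual therefore moves by $O(\ell_i/L^2)$. Hence $r_i(x(\lambda_k))\in\mathcal I_i$ for all $i$, and $x(\lambda_k)$ is a fixed point of (18).

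All slopes of $\tilde\psi_i$ lie in $[0,d_i]$. If $\mathcal I_i$ is contained in the window, they are at least $d_i/4$. These *interior* rows include the set $J^-$ of $x(\lambda_k)$, and they have $d_i\ge t/\gamma$. Any other row with $d_i>0$ belongs to $J^+$ and has $d_i\le4t/\gamma$.

By Lemma 3, the interior rows contribute at least $c\hat H$ to $\hat H$. Thus every averaged Jacobian of $A^T\tilde\psi(r(x))$ lies between $c\hat H$ and $\hat H$. So (18) contracts by a factor $1-c$ in the $\hat H$-norm.

In the coordinates $A=Q$, both the initial error and the condition number of $\hat H$ are polynomial in $m$. Hence $\lceil L^2\rceil$ iterations suffice. □

### 4.2 Rounding and the stopping criterion

After the last stage, let $B$ index the $n$ residuals of smallest modulus, and solve $A_Bx=b_B$. For $i\notin B$, set $y_i=1$ if $r_i(x)>0$ and $y_i=0$ otherwise. Determine $y_B$ from $A^Ty=A^Tu$. Accept $(x,y)$ if $0\le y_B\le e$.

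By complementary slackness, an accepted pair is optimal for **P** and **D**, whatever the data.

### 4.3 Finite termination

The following argument uses isolation, as in Spielman & Teng (2003) and Beier & Vöcking (2006).

**LEMMA 8** The final test succeeds with probability $1-O(m^{-2})$.

*Proof.* The optimal value of **P** is, up to a term that does not affect the minimizers, a concave function of the Gaussian vector $A^Tu$. It is differentiable almost everywhere on its domain. So almost surely a minimizer $x^*$, if it exists, is unique.

Since $b$ has a density, almost surely no $n+1$ residuals vanish together. Hence $x^*$ has exactly $n$ zero residuals, and the corresponding rows are independent.

We next show that, with probability $1-O(m^{-2})$, the following implications hold for every $j$:

$$r_j^*\ne0\ \Rightarrow\ |r_j^*|\ge m^{-3}, \tag{19}$$

$$r_j^*=0\ \Rightarrow\ G(x)-G(x^*)\ge m^{-3}|r_j(x)|\quad\text{for all }x. \tag{20}$$

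If $r_j^*>0$, then $x^*$ is also the unique minimizer when $(r_j)_+$ is replaced by $r_j$. That minimizer does not depend on $\beta_j$. Since $f$ is bounded, $\mathbb P(0<r_j^*<m^{-3})=O(m^{-3})$. Negative residuals are treated in the same way. This gives (19).

For (20), let

$$\phi(\rho)=\inf\{G(x)+u_jr_j(x):r_j(x)=\rho\}.$$

This convex function does not depend on $u_j$, and it is finite when $G$ is bounded below. With probability $1-O(m^{-3})$, both of its one-sided derivatives at zero differ from $u_j$ by at least $m^{-3}$. If $r_j^*=0$, then zero minimizes $\phi(\rho)-u_j\rho$, and (20) follows.

Now apply Lemma 1 at the end of the path, where $t=m^{-10}$ and $2/m\le\gamma\le1$. If $r_j^*=0$, then (20) gives $|r_j|\le m^{-6}$. If $r_j^*\ne0$ and $|r_j|\le\gamma/2$, then (19) gives

$$m^{-3}\,\frac{t\gamma}{4\ell_j}\le|r_j^*|\min\{y_j,1-y_j\}\le\frac{mt\gamma}2 .$$

So $|r_j|\ge\ell_j-t\gamma\ge m^{-4}/3$. The same lower bound is obvious if $|r_j|>\gamma/2$.

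By Lemma 7 the computed residuals separate these two groups of rows. Thus $B$ is the zero set of $r^*$, and the test succeeds. □

Lemmas 7 and 8 give our first main result.

**THEOREM 2** There are absolute constants $c_1$ and $c_2$ with the following property. Let Assumption A hold, let $\tau^3m\le(\log m)^{-c_1}$, and let $m$ be sufficiently large in terms of $f,\theta,s$. Then, with probability at least $1-1/m$, the continuation method returns an exact optimal pair for **P** and **D**. It factors $O((\log m)^{c_2+1})$ matrices of order $n$, and solves $O(\log^2m)$ systems with each.

### 4.4 Implementation issues

All costs refer to exact arithmetic. Linear systems and sorting have polylogarithmic parallel depth with polynomial work, and therefore so does the whole method.

The proof of Lemma 7 is unchanged if the matrix inverted in (18) is any matrix between $\hat H$ and $2\hat H$. Such a matrix can be found by row sampling (Cohen *et al* (2015)). If $\|A\bar x\|$ is polynomially bounded, the starting system can be solved to accuracy $m^{-20}$ by the same preconditioned iteration. In that case, given $\tau$, the exact solution costs $\tilde O(\operatorname{nnz}(A)+n^{2.38})$ operations.

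## 5. Systems with fewer than $n^{3/2}$ inequalities

Below the threshold, the small biases of many independent quantile estimates can be added into one offset that is much larger than the noise. We use that offset as the right-hand side of an arbitrary problem. First we compute a single bias.

**LEMMA 9** Let $\beta_{(1)}\le\dots\le\beta_{(k)}$ be the order statistics of $k$ noise variables. Let $R$ be $\lceil u_1+\dots+u_k+\phi\rceil$, truncated to $[1,k]$, where $\phi=\phi(k)\to0$ is deterministic. Then

$$\mathbb E\beta_{(R)}=z_\theta+\frac{\kappa+o(1)}k,\qquad \operatorname{Var}\beta_{(R)}=O(1/k).$$

*Proof.* The fractional part of a Gaussian variable whose variance tends to infinity is asymptotically uniform. Hence $\mathbb ER=k\theta+\frac12+o(1)$. Also $\operatorname{Var}R=(s^2+o(1))k$.

Given $R$, the variable $Y=F(\beta_{(R)})$ has the law $\operatorname{Beta}(R,k+1-R)$. It follows that

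$$\mathbb E(Y-\theta)=\frac{\frac12-\theta+o(1)}k,\qquad \mathbb E(Y-\theta)^2=\frac{\theta(1-\theta)+s^2+o(1)}k .$$

The event $|Y-\theta|>k^{-1/4}$ has probability $O(e^{-c\sqrt k})$. It can be ignored, because $\mathbb E\max_i\beta_i^4=O(k)$.

Now expand $F^{-1}$ to second order at $\theta$. Its first two derivatives there are $1/f(z_\theta)$ and $U'(z_\theta)/f(z_\theta)^2$. This gives both claims. □

**THEOREM 3** Suppose that $f,\theta,s$ satisfy (2). Fix $1<\alpha<3/2$ and $p>0$. Let $A_0\in\mathbb R^{m_0\times n_0}$ have full column rank, and let $\|b_0\|_\infty\le1$.

There is an explicit matrix $A$, of size polynomial in $m_0$, that has $m\asymp n^\alpha$ and satisfies Assumption A with $\tau=4n/m$. There is also a linear function $w$ of the unknowns with the following property. Draw $b$ and $u$ as in Assumption A, with $\bar x=0$. With probability tending to one as $m_0\to\infty$, uniformly in $A_0$ and $b_0$, problem **P** has a solution, and the last $n_0$ coordinates $x'$ of every solution satisfy

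$$\|A_0(x'/w)-b_0\|_1\le\min_a\|A_0a-b_0\|_1+m_0^{-p}.$$

*Proof.* Let $k=\lceil N^{\alpha-1}\rceil$. Since $1<\alpha<3/2$, we can take $N$ to be a power of $m_0$ so large that

$$m_0^{p+2}\Big(\frac1{\sqrt k}+\frac k{\sqrt N}\Big)\to0. \tag{21}$$

The unknowns are $x_0,x_1,\dots,x_N\in\mathbb R$ and $x'\in\mathbb R^{n_0}$. Put

$$w=\frac1{\sqrt N}\sum_{j=1}^N(x_j-x_0),\qquad \rho=A_0x'-wb_0 .$$

The rows of $A$ are the following linear forms:

- $k$ copies of $x_j$, for each $1\le j\le N$;
- $Nk$ copies of $x_0$;
- $k$ copies of each of $x_0+\rho_l$ and $x_0-\rho_l$, for $1\le l\le m_0$. We call these the *coupling rows*.

Then $n=N+1+n_0$ and $m=2(N+m_0)k$. The matrix has rank $n$. Setting every $x_j=1$ and $x'=0$ gives the vector $e$. A row that occurs $k$ times has leverage at most $1/k\le4n/m$.

With probability tending to one, the average of $u$ over each listed group of copies lies in $(0,1)$. Replacing $u$ by these averages gives a feasible point of **D**. So **P** has a solution. Fix any optimal pair $(x,y)$.

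*The offset $w$ is large.* With probability tending to one, the sum of $|y_i-u_i|$ over the coupling rows is at most $Cm_0k$.

Consider the equation $A^T(y-u)=0$ in the column of $x_j$, where $j\ge1$. It shows that the sums of $y_i$ and of $u_i$ over the $j$th group differ by at most

$$\phi=Cm_0k/\sqrt N=o(1).$$

By complementary slackness, $x_j$ lies between the two order statistics of Lemma 9 that correspond to $-\phi$ and $\phi$. These bounding variables are independent for different $j$. Chebyshev's inequality gives

$$\frac1N\sum_{j=1}^Nx_j=z_\theta+\frac{\kappa+o_{\mathbb P}(1)}k .$$

In the column of $x_0$, the corresponding discrepancy is $O(m_0k\sqrt N)$, in a sample of size $Nk$. Hence, by (21),

$$x_0=z_\theta+O_{\mathbb P}\Big(\frac{m_0}{\sqrt N}+\frac1{\sqrt{Nk}}\Big)=z_\theta+o_{\mathbb P}(1/k).$$

Consequently

$$w=\frac{\sqrt N}{k}\big(\kappa+o_{\mathbb P}(1)\big). \tag{22}$$

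*The point $x'/w$ is nearly optimal.* Hold $x_0,\dots,x_N$ fixed, and use $(\rho_l)_++(-\rho_l)_+=|\rho_l|$. As a function of $x'$, the objective is then a constant plus

$$k\|\rho\|_1+\eta^T\rho+E(x').$$

Each $\eta_l$ has the law $N(0,2ks^2)$, so $\delta:=\|\eta\|_\infty/k=O_{\mathbb P}(\sqrt{\log m_0/k})$. The error $|E(x')|$ is at most the sum of $|x_0-\beta_i|$ over the coupling rows. This sum is $O_{\mathbb P}(m_0k)$.

Let $a^*$ minimize $\|A_0a-b_0\|_1$, and denote the minimum by $G_0$. Then $G_0\le m_0$. Comparing $x'$ with $wa^*$ gives

$$(1-\delta)\|\rho\|_1\le(1+\delta)|w|G_0+O_{\mathbb P}(m_0).$$

Divide by $|w|$. The excess of $\|A_0(x'/w)-b_0\|_1$ over $G_0$ is $O_{\mathbb P}(\delta m_0+m_0/|w|)$. By (21) and (22), this is $o_{\mathbb P}(m_0^{-p})$. □

Suppose that (2) holds and that, for some $1<\alpha<3/2$, any algorithm solved all these random problems with high probability in polylogarithmic depth and polynomial work. Then every ℓ₁ regression problem could be solved to inverse polynomial accuracy within the same bounds, given samples from $f$ and from the Gaussian law.

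This includes linear programming feasibility in the form $Ea=0$, $e^Ta=1$, $a\ge0$. If that system is solvable, then minimizing $\|a\|_1$ over the equations to within $\delta$ leaves a total sign violation of at most $\delta/2$. We know of no such parallel algorithm. The bounds of Lee & Sidford (2014) and Ene & Vladu (2019), for example, involve polynomially many linear systems.

Three questions remain open here. Theorem 2 uses $s>0$, so it does not cover a deterministic linear term. Theorem 3 says nothing when $\kappa=0$, as for symmetric noise with $\theta=\frac12$. Finally, our second phase and our inner iteration differ from those of Pınar & Chen (1999), and we do not bound the number of steps of their original algorithm.
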